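# SIMULTANEOUS ESTIMATION IN EXPONENTIAL FAMILIES WHEN THE LOSS WEIGHTS ARE CHOSEN FROM THE DATA

Claude

*Autonomous unpublished manuscript*

**Summary**

An estimator of $p\ge2$ parameters of independent distributions is reported, and the weights of a squared error loss are then chosen, possibly as a function of the data. We ask whether one estimator can beat the usual one whatever rule makes this choice. Let each weight range over $[1,\kappa]$, with $\kappa>1$. For normal and Poisson means the answer is no, in every dimension. For gamma rates with a common shape $\alpha>2$, and for negative binomial probabilities with a common index $r\ge2$, it is yes exactly when $\kappa$ lies below an explicit threshold. For three or more gamma shape parameters it is yes for every $\kappa$. For normal means, Poisson means under normalized loss and, apart from one borderline case, gamma rates, all compact sets of positive weights are classified.

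*Key words and phrases:* Exponential family, data-dependent loss, admissibility, Stein effect, normal, Poisson, gamma, negative binomial.

## 1. Introduction

Let $X_1,\dots,X_p$ be independent, the distribution of $X_i$ depending on a real parameter $\theta_i$. Consider the losses

$$L_d(\theta,\delta)=\sum_{i=1}^p d_iW_i(\theta_i)(\delta_i-\theta_i)^2,\qquad d\in\mathcal D, \tag{1.1}$$

where $\mathcal D$ is a nonempty compact subset of $(0,\infty)^p$. We take $W_i=1$ for continuous families and $W_i=\theta_i^{-m_i}$, with $m_i>0$, for discrete ones. For normal means, Brown [3] and Shinozaki [12] studied estimators that dominate the usual one for all $d$ in a given set. Ghosh and Auer [7] carried this over to exponential families, building on Hudson [10], Berger [1] and Hwang [11].

These results protect a user whose weights are unknown to the statistician, provided that the weights do not depend on the data. Users, however, often decide which coordinates matter after seeing the data. Say that $\delta$ *improves post hoc* on $\delta^0$ over $\mathcal D$ if

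$$E_\theta L_{d(X)}(\theta,\delta(X))\le E_\theta L_{d(X)}(\theta,\delta^0(X)) \tag{1.2}$$

for every $\theta$ and every measurable rule $d(\cdot)$ with values in $\mathcal D$, the inequality being strict in some case. Which of the improvements in [7] survive this requirement?

Let $G_b$ denote a gamma variable with shape $b$ and scale one, and put

$$K(b,c)=\frac{E(G_b-c)^+}{E(c-G_b)^+}. \tag{1.3}$$

For $\mathcal D=[1,\kappa]^p$, $\kappa>1$ and $p\ge2$, the answer is as follows.

| Parameters | Usual estimator | A post hoc improvement exists |
|---|---|---|
| normal means | $X_i$ | never |
| Poisson means | $X_i$ | never |
| gamma rates, shape $\alpha>2$ | $(\alpha-2)/X_i$ | iff $\kappa<K(\alpha-2/p,\alpha-2)$ |
| negative binomial probabilities, index $r\ge2$ | $X_i/(X_i+r-1)$ | iff $\kappa<K(r-2/p,r-1)$ |
| gamma shapes, $p\ge3$ | $X_i$ | for every $\kappa$ |

For two gamma rates with shape 3, for instance, the threshold is $3/(3-e)\approx10.65$. The negative statements concern all estimators. The positive ones give domination under every fixed $d\in\mathcal D$ as a special case. We do not try to optimize the size of the gain.

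The division differs from the familiar one by critical dimension. With fixed weights, Poisson means under normalized loss and gamma rates both admit improvement from $p=2$ on, yet they behave oppositely here.

Squared error with data-dependent weights appears in Grünwald [8], whose aim is a valid bound on the risk. Chugg, Lardy, Ramdas and Grünwald [4] study admissibility of tests against all data-dependent losses, and (1.2) is modelled on the same idea. Estimation after selection, as in Vellaisamy [14], treats one specified selection rule. I know of no earlier study of the Stein effect under (1.2).

Section 2 gives general criteria. Section 3 treats the absolutely continuous families, and Section 4 the discrete ones. The use of a geometric mean in Theorem 1 comes from Das Gupta [6]. The negative results adapt the method of Blyth [2], with the weights chosen along with the prior.

## 2. General criteria

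Assume that $X_i$ has a density $f_{\theta_i}$, positive on a fixed sample space, and that $\delta_i^0=\delta_i^0(X_i)$ has finite risk. Write $\delta=\delta^0+\phi$ and

$$Z_i=W_i(\theta_i)(\delta_i^0-\theta_i),\qquad \Delta_i=2\phi_iZ_i+W_i\phi_i^2,\qquad H(z)=\max_{d\in\mathcal D}\sum_i d_iz_i .$$

The function $H$ is convex, positively homogeneous and increasing. For fixed $\theta$, a maximizing $d$ can be chosen measurably in $x$. Hence (1.2) holds for all rules if and only if

$$E_\theta H(\Delta)\le0\quad\text{for all }\theta. \tag{2.1}$$

For the cube $[1,\kappa]^p$ one has $H(z)=\sum\ell(z_i)$, where $\ell(z)=\max(z,\kappa z)$. Note that

$$E\,\ell(c-G_b)<0\iff\kappa<K(b,c). \tag{2.2}$$

We shall integrate (2.1) against finite priors under which $\delta^0$ has finite Bayes risk. Then $\delta$ also has finite Bayes risk, so $W_i\phi_i^2$ and $\phi_iZ_i$ are integrable and Fubini's theorem applies. The letter $C$ denotes constants that do not depend on $\theta,x,n,q$, and $\circ$ denotes the coordinatewise product.

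The first theorem constructs improvements. Fix $w_i\ge0$ with $\sum w_i=1$. For each $i$ take a sign $\varepsilon_i=\pm1$, a set $B_i$ of positive probability, and a statistic $Y_i=y_i(X_i)$ that is positive on $B_i$. Suppose that $y_i^{-2w_i}1_{B_i}f_{\theta_i}$ is integrable. Let $\tilde E$ refer to independent $X_i$ with densities proportional to these functions. Put

$$S=\prod_jY_j^{2w_j},\qquad \chi(u)=\min\{1,(1-u)^+\}.$$

**THEOREM 1.** *Suppose that there are $a>0$ and functions $T_i=T_i(\theta_i,X_i)$ such that, for each $i$,*

(i) $W_i\{2\varepsilon_iY_i(\delta_i^0-\theta_i)+a\}\le T_i$ *when* $X_i\in B_i$;

(ii) $\sup_{\theta_i}\tilde E\,\ell(T_i)<0$;

(iii) $\tilde E\,T_i^2$ *and* $\widetilde{\operatorname{Var}}(\log Y_i)$ *are bounded in* $\theta_i$.

*On $B=\prod B_j$ define*

$$\phi_i=\varepsilon_i\,a\,e^{-1/q}\,\chi\!\left(q\log\frac{Y_i^2}{S}\right)\frac{Y_i}{S}, \tag{2.3}$$

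*and put $\phi_i=0$ elsewhere. For all sufficiently small $q>0$, the estimator $\delta^0+\phi$ improves post hoc on $\delta^0$ over $[1,\kappa]^p$, strictly for every $\theta$ and every rule.*

PROOF. Put $\tau=ae^{-1/q}$, $V_i=\log(Y_i^2/S)$ and $\chi_i=\chi(qV_i)$. Since $\chi_i=0$ when $V_i\ge1/q$, we have $\tau\chi_ie^{V_i}\le a$. Thus, on $B$,

$$\Delta_i=\frac{\tau\chi_i}{S}\,W_i\{2\varepsilon_iY_i(\delta^0_i-\theta_i)+\tau\chi_ie^{V_i}\}\le\frac{\tau\chi_iT_i}{S}.$$

Consequently

$$E_\theta H(\Delta)\le\tau\,E_\theta[S^{-1}1_B]\sum_i\tilde E[\chi_i\ell(T_i)].$$

The function $\chi$ is 1-Lipschitz, so the last sum is at most

$$\sum_i\chi(q\tilde EV_i)\,\tilde E\ell(T_i)+q\kappa\sum_i\{\widetilde{\operatorname{Var}}(V_i)\,\tilde ET_i^2\}^{1/2}. \tag{2.4}$$

As $\sum w_iV_i=0$, some $i$ has $\tilde EV_i\le0$, and for this $i$ we have $\chi(q\tilde EV_i)=1$. By (ii), the first sum in (2.4) is therefore bounded above by a negative constant. By (iii), the second term is at most $Cq$. This proves the theorem. ∎

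The next theorem shows that, in some families, a coordinate becomes useless once its weight can vary at all. The relevant condition on coordinate $j$ is the following.

(C) For every $\epsilon>0$ there is a proper prior for $\theta_j$ under which $\delta_j^0$ has finite Bayes risk and, for each $x_j$, either $E(W_j\mid x_j)=\infty$ or $|E(Z_j\mid x_j)|\le\epsilon E(|Z_j|\mid x_j)$.

**THEOREM 2.** *Let $I$ be the set of indices $i$ for which $d_i$ is constant on $\mathcal D$, and suppose that (C) holds for every $j\notin I$. Then $\delta^0$ can be improved post hoc over $\mathcal D$ if and only if $I$ is nonempty and $\delta_I^0$ is inadmissible, on the basis of $X_I$, under the loss $\sum_{i\in I}W_i(\delta_i-\theta_i)^2$.*

*Remark 1.* Fixed positive weights do not affect admissibility. Indeed, replacing $\phi_i$ by $t_i\phi_i$, with $0<t_i\le1$, gives a loss difference of at most $t_i\Delta_i$. One passes from $d$ to $d'$ by taking $t_i$ proportional to $d_i/d_i'$.

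PROOF OF THEOREM 2. Sufficiency is immediate from Remark 1: change only the coordinates in $I$.

For necessity assume (2.1), and assume that $I$ is empty or $\delta^0_I$ is admissible. We may suppose that $J=I^c$ is nonempty. For $j\in J$ choose $d^{j+},d^{j-}\in\mathcal D$ with $d_j^{j+}>d_j^{j-}$. Let $d^*$ be the average of these $2|J|$ vectors, and put $h^j=(d^{j+}-d^{j-})/(2|J|)$. Then

$$D=d^*+\sum_{j\in J}u_jh^j$$

lies in the convex hull of $\mathcal D$ whenever all $|u_j|\le1$.

Give the $\theta_j$, $j\in J$, independent priors as in (C). Where $E(W_j\mid x_j)=\infty$, integrability forces $\phi_j=0$ almost everywhere, and we put $u_j=0$. Elsewhere let

$$\mu_j=E(Z_j\mid x_j),\qquad \nu_j=E(|Z_j-\mu_j|\mid x_j),\qquad \zeta_j=\operatorname{sgn}(Z_j-\mu_j),$$

and put

$$u_j=-\frac{d_j^*\mu_j}{h^j_j\,\nu_j}\{\zeta_j-E(\zeta_j\mid x_j)\},$$

with $u_j=0$ if $\mu_j=0$. By (C), $|\mu_j|\le\epsilon\nu_j/(1-\epsilon)$, so $|u_j|\le1$ for small $\epsilon$. Also $E(u_j\mid x_j)=0$ and $h_j^jE(u_jZ_j\mid x_j)=-d_j^*\mu_j$. Posterior independence now gives $E(\phi_jD_jZ_j)=0$ for $j\in J$.

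Since $H(\Delta)\ge\sum D_i\Delta_i$, it follows that for every $\theta_I$,

$$\sum_{i\in I}d_iE\Delta_i+\sum_{j\in J}E(D_jW_j\phi_j^2)\le0. \tag{2.5}$$

For $i\in I$, let $\bar\phi_i(x_I)$ be the average of $\phi_i$ over the marginal law of $X_J$. The first sum in (2.5) equals the risk difference between $\delta^0_I+\bar\phi$ and $\delta_I^0$, plus $\sum_I d_iW_iE(\phi_i-\bar\phi_i)^2$. Admissibility and strict convexity of the loss give $\bar\phi=0$. Then (2.5) gives $\phi=0$ almost everywhere. ∎

The following lemma will settle the cases that lie exactly on a threshold.

**LEMMA 1.** *Let $Q_{in}>0$ and $P_{in}\ge0$ be functions on the sample space. Suppose that $Q_{in}$ is nondecreasing in $n$, that $P_{in}\to0$ pointwise, and that $\int P_{in}^2/Q_{in}\le C$. If, for all large $n$,*

$$\sum_i\int\phi_i^2Q_{in}\le C\sum_i\int|\phi_i|P_{in} \tag{2.6}$$

*and the left side is finite, then $\phi=0$ almost everywhere.*

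PROOF. By Schwarz's inequality the left side of (2.6) is bounded in $n$. Hence $|\phi_i|Q_{in}^{1/2}$ increases to some $F_i\in L^2$. The functions $P_{in}Q_{in}^{-1/2}$ are bounded in $L^2$ and tend to zero pointwise, so they tend to zero weakly. The right side of (2.6) is at most $C\sum\int F_iP_{in}Q_{in}^{-1/2}$, which therefore tends to zero. Thus every $F_i$ vanishes. ∎

## 3. Absolutely continuous families

*Example 1.* Let $X_i\sim N(\theta_i,1)$ and $\delta^0=X$. *A post hoc improvement over $\mathcal D$ exists if and only if at least three of the weights are constant on $\mathcal D$.*

By Stein [13], $X_I$ is inadmissible exactly when $|I|\ge3$. So it suffices to check (C). Take the prior proportional to $e^{-\eta|\theta|}$. Then

$$\frac{|E(Z\mid x)|}{E(|Z|\mid x)}=\frac{|E(Vh)|}{E(|V|h)},\qquad |\log h|\le\eta|V|, \tag{3.1}$$

where $V$ is standard normal and $h=\exp\{-\eta(|x-V|-|x|)\}$. We have $EV=0$, $EV^2=1$ and $Ee^{|V|/2}\le C$. These facts bound $E|V|$ away from zero and give $E|V(h-1)|\le C\eta$ for $\eta\le1/4$. So (3.1) tends to zero with $\eta$, uniformly in $x$.

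We turn to gamma rates. Let $X_i$ have density $\theta_i^{\alpha_i}x^{\alpha_i-1}e^{-\theta_ix}/\Gamma(\alpha_i)$, with $\alpha_i>2$ known. The best invariant estimator is $\delta_i^0=c_i/X_i$, where $c_i=\alpha_i-2$. For $w\in[0,1]^p$ and $v\in\mathbb R^p$ define

$$\Psi(w,v)=E\,H\big(v_1(c_1-G_{\alpha_1-2w_1}),\dots,v_p(c_p-G_{\alpha_p-2w_p})\big), \tag{3.2}$$

the gamma variables being independent. This function is continuous, and convex in $v$.

Call $w$ *balanced* if $\Psi(w,v)\ge0$ for all $v$. The balanced vectors form a closed set, which contains $(1,\dots,1)$ by Jensen's inequality. Put

$$\sigma(\mathcal D)=\min\Big\{\sum_iw_i:\ w\text{ balanced}\Big\}.$$

**THEOREM 3.** (a) *If $\sigma(\mathcal D)>1$, some estimator improves post hoc on $\delta^0$ over $\mathcal D$, strictly for every $\theta$ and every rule.*

(b) *No post hoc improvement exists if $\sigma(\mathcal D)<1$, or if $\sigma(\mathcal D)=1$ and the minimum is attained at a vector with positive coordinates.*

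*Remark 2.* If $\mathcal D$ is a single point, only $(1,\dots,1)$ is balanced, and $\sigma=p$. One recovers the result of Berger [1] that $\delta^0$ is inadmissible for $p\ge2$. Thus $\sigma$ measures how much of the dimension remains when the user may choose the weights.

*Remark 3.* The theorem leaves undecided the case where $\sigma=1$ and every minimizer has a zero coordinate. This case does not affect the exact thresholds in Examples 2 and 3.

PROOF OF THEOREM 3. (a) Let $\Sigma=\{w\ge0:\sum w_i=1\}$. No point of $\Sigma$ is balanced. By continuity, convexity in $v$ and a partition of unity, there is a continuous map $v:\Sigma\to\mathbb R^p$ with $\Psi(w,v(w))<0$ for all $w\in\Sigma$. For $q,\tau>0$ put

$$S_q(x)=\Big(\sum_jx_j^{2q}\Big)^{1/q},\qquad \omega_i(x)=\frac{x_i^{2q}}{\sum_jx_j^{2q}},\qquad \phi_i(x)=\frac{\tau\,v_i(\omega(x))\,x_i}{S_q(x)}. \tag{3.3}$$

With $q=1$ and constant $v$, this is an estimator from Example 2 of [7]. We shall take $q$ small instead.

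Let $U_i=\theta_iX_i$, which has the law of $G_{\alpha_i}$. Since $x_i^2\le S_q(x)$,

$$H(\Delta)\le\frac{\tau}{S_q(X)}\big\{2H\big(v(\omega(X))\circ(c-U)\big)+C\tau\big\}. \tag{3.4}$$

Write $\theta^{-1}=(1/\theta_1,\dots,1/\theta_p)$ and $w=\omega(\theta^{-1})$. Then

$$\frac{S_q(X)}{S_q(\theta^{-1})}=M:=\Big(\sum_jw_jU_j^{2q}\Big)^{1/q},\qquad \omega_i(X)=\frac{w_iU_i^{2q}}{\sum_jw_jU_j^{2q}}.$$

So $F(q,w)=E[M^{-1}H(v(\omega(X))\circ(c-U))]$ depends on $\theta$ only through $w\in\Sigma$.

As $q\to0$, we have $M\to\prod U_j^{2w_j}$ and $\omega(X)\to w$, uniformly in $w$ for fixed $U$. The integrand is dominated by $C(\sum U_j^{-2})(1+\sum U_j)$, which is integrable because $\alpha_j>2$. Hence, uniformly on $\Sigma$,

$$F(q,w)\longrightarrow\Psi(w,v(w))\prod_j\frac{\Gamma(\alpha_j-2w_j)}{\Gamma(\alpha_j)}<0.$$

Fix $q$ so that $\sup_wF(q,w)<0$. Since $EM^{-1}\le C$, (3.4) gives $E_\theta H(\Delta)<0$ for all $\theta$ once $\tau$ is small.

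(b) Assume (2.1). Let $w$ be balanced, with either $\sum w_i<1$, or $\sum w_i=1$ and all $w_i>0$. We construct a product prior, omitting the index $i$ while describing one factor.

Put $\beta=2-2w$ and $\eta=n^{-2}$, with $n$ so large that $\eta<c$. The function

$$x^{-(c-\eta)}(1+x)^{-(\beta+\eta)}(1+x/n)^{-3} \tag{3.5}$$

is the Laplace transform of a positive measure $\mu_n$, since each factor is such a transform. Take the prior $\Gamma(\alpha)\theta^{-\alpha}\mu_n(d\theta)$. The marginal density of $X$ is $x^{\alpha-1}$ times (3.5), that is,

$$g_n(x)=x(1+x)^{-\beta}\Big(\frac x{1+x}\Big)^{\eta}(1+x/n)^{-3}.$$

It increases with $n$ to a finite limit. Its total mass $N_n$ is $O(n^{2w})$ if $w>0$, and $O(\log n)$ if $w=0$. Under either hypothesis on the vector $w$, therefore,

$$\prod_iN_{in}\le Cn^2. \tag{3.6}$$

The posterior is proportional to $e^{-\theta x}\mu_n(d\theta)$. Reading off its Laplace transform from (3.5), we find that given $x$,

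$$\theta x\ \overset d=\ G_{c-\eta}+\lambda G_{\beta+\eta}+\lambda'G_3,\qquad \lambda=\frac x{1+x},\quad\lambda'=\frac x{n+x},$$

with independent terms. In particular $E\{(\theta x-c)^2\mid x\}$ is bounded. Since $\int x^{-2}g_n<\infty$, the Bayes risk of $\delta^0$ is finite.

Put $s_n(x)=3x/(n+x)-\eta/(1+x)$. Then

$$\theta x-c-s_n\ \overset d=\ \{G_{c-\eta}-(c-\eta)\}+\lambda(G_{\beta+\eta}-\eta)+\lambda'(G_3-3). \tag{3.7}$$

The first and third terms have mean zero. Shrinking an independent centred summand cannot increase the expectation of a convex function. Multiply the first term by $\lambda$ and the third by zero. What remains has the law of $\lambda(G_{\alpha-2w}-c)$, because $c+\beta=\alpha-2w$. Doing this in each coordinate gives, for every $v$,

$$E\big[H\big(v\circ(c+s_n-\theta\circ x)\big)\bigm|x\big]\ge\Psi(w,\lambda\circ v)\ge0. \tag{3.8}$$

Take $v_i=2\phi_i(x)/x_i$. Then

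$$\Delta_i=v_i(c_i+s_{in}-\theta_ix_i)+\phi_i^2-2\phi_is_{in}/x_i.$$

All weights lie between two positive constants. So (2.1) and (3.8) yield (2.6) with

$$Q_{in}=\prod_jg_{jn}(x_j),\qquad P_{in}=\frac{|s_{in}(x_i)|}{x_i}\,Q_{in}.$$

Clearly $P_{in}\to0$ pointwise. Moreover,

$$\int\frac{s_n^2}{x^2}\,g_n\le\frac{18N_n}{n^2}+2\eta^2\int_0^\infty x^{\eta-1}(1+x)^{-2-\eta}dx\le\frac{18N_n}{n^2}+2\eta\le\frac{CN_n}{n^2}.$$

By (3.6), $\int P_{in}^2/Q_{in}\le C$. Lemma 1 gives $\phi=0$, and the proof is complete. ∎

*Example 2.* Let all the shapes equal $\alpha$ and let $\mathcal D=[1,\kappa]^p$. *A post hoc improvement exists if and only if $\kappa<K(\alpha-2/p,\alpha-2)$.*

Here (3.2) is a sum of $p$ terms. A term with $v_i\le0$ is nonnegative by Jensen's inequality. So, by (2.2), $w$ is balanced exactly when $\kappa\ge K(\alpha-2w_i,\alpha-2)$ for every $i$. The function $K$ is increasing in its first argument. Below the threshold, a balanced $w$ must thus have all $w_i>1/p$, so $\sigma>1$. At or above it, $(1/p,\dots,1/p)$ is balanced, and Theorem 3(b) applies.

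Below the threshold one may also use the explicit estimator (2.3), with $Y_i=X_i$, $B_i=(0,\infty)$, $\varepsilon_i=1$, $w_i=1/p$ and $T_i=2(\alpha-2-\theta_iX_i)+a$ for small $a$.

For $\alpha=3$ the threshold increases from $3/(3-e)\approx10.65$ at $p=2$ to the limit $11/(11-4e)\approx86.7$. At or beyond this limit no dimension is large enough.

*Example 3.* Keep the common shape $\alpha$, and let the user choose only the stakes, so that $\mathcal D=\{(t,\dots,t):1\le t\le\kappa\}$. *A post hoc improvement exists if and only if $\kappa<\kappa_p:=K(p\alpha-2,\,p(\alpha-2))$.*

Now $H(z)=\ell(\sum z_i)$. Suppose that $\kappa<\kappa_p$ and $\sum w_i\le1$. The sum of the gamma variables in (3.2) has shape at least $p\alpha-2$. So $\Psi(w,(1,\dots,1))<0$ by (2.2), and hence $\sigma>1$.

Suppose instead that $\kappa\ge\kappa_p$, and take $w_i=1/p$. Write $\xi_i$ for the variables $c_i-G_{\alpha-2/p}$ in (3.2). Put $t=\kappa_p$ when $\sum\xi_i>0$, and $t=1$ otherwise. Then $E(t\sum\xi_i)=0$, so $E(t\xi_i)=0$ by symmetry. Thus $\Psi(w,v)\ge\sum v_iE(t\xi_i)=0$, and Theorem 3(b) applies.

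By Cramér's theorem, $p^{-1}\log\kappa_p\to\alpha\log\{\alpha/(\alpha-2)\}-2>0$. The tolerable range of stakes therefore grows exponentially with $p$. For normal means, by Example 1, no variation of the stakes can be tolerated.

*Example 4.* Let $X_i$ have density $x^{\theta_i-1}e^{-x}/\Gamma(\theta_i)$ and let $\delta^0=X$, as in [10] and Example 3 of [7]. *If $p\ge3$, a post hoc improvement exists over every compact $\mathcal D\subset(0,\infty)^p$.*

After rescaling we may take $\mathcal D=[1,\kappa]^p$. Put $b=1-2/p$, $\gamma=E\min(G_b,1)$ and $a=\gamma/(2\kappa)$. Choose $N\ge1$ with $2Ne^{-N}\le a$. Apply Theorem 1 with $w_i=1/p$, $\varepsilon_i=1$, $Y=-\log X$ and $B_i=\{Y\ge N\}$. On $B_i$,

$$2Y(X-\theta)+a\le T:=2a-2\min(\theta Y,1),$$

which is (i).

Under $\tilde E$, the variable $Y$ has density proportional to

$$y^{b-1}e^{-\theta y}\exp(-e^{-y})\,1\{y\ge N\}.$$

The product of the last two factors is nondecreasing, so $\theta Y$ is stochastically larger than $G_b$. Hence $\tilde E\ell(T)\le2\kappa a-2\gamma=-\gamma$, which is (ii).

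For (iii), note that $T$ is bounded and that $e^{-1}\le\exp(-e^{-y})\le1$. With $z=\theta N$, the latter gives

$$\widetilde{\operatorname{Var}}(\log Y)\le e\,E\big[\log^2\{G_b/\max(z,1)\}\bigm|G_b\ge z\big].$$

For $z\le1$ the conditional expectation is at most $E\log^2G_b/P(G_b\ge1)$. For $z>1$ it is at most $E[(G_b-z)^2\mid G_b\ge z]$. This is at most 2, since for $b<1$ the overshoot is stochastically smaller than a standard exponential variable. So Theorem 1 applies.

## 4. Discrete families

In this section $W_i=\theta_i^{-m_i}$, with $m_i>0$.

*Example 5.* Let $X_i$ be Poisson with mean $\theta_i$, and let $\delta^0=X$. *No post hoc improvement exists if at most one weight is constant on $\mathcal D$. When all $m_i=1$, one exists if and only if at least two weights are constant on $\mathcal D$.*

A single Poisson count is admissible for its mean (Hodges and Lehmann [9]). Two or more are inadmissible when all $m_i=1$ (Clevenson and Zidek [5]). By Theorem 2 it remains to check (C).

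Take the prior proportional to $\theta^{m-1}\exp(-\eta\sqrt\theta)$. It is proper, the Bayes risk is finite, and $E(W\mid x=0)=\infty$. For $x\ge1$, formula (3.1) holds with

$$V=(G_x-x)/\sqrt x,\qquad h=\exp\{-\eta(\sqrt{G_x}-\sqrt x)\}.$$

Again $EV=0$, $EV^2=1$ and $Ee^{|V|/2}\le C$, uniformly in $x$. The argument of Example 1 therefore proves (C).

Finally, let $X_i$ have the negative binomial probability function

$$t(x)\,\theta_i^x(1-\theta_i)^r,\qquad t(x)=\binom{x+r-1}{x},\quad x=0,1,\dots,\quad 0<\theta_i<1.$$

Put $c=r-1$. The minimum variance unbiased estimator of $\theta_i$ is $\delta_i^0=X_i/(X_i+c)$.

**THEOREM 4.** *Let $p\ge2$, $r\ge2$, $\kappa\ge1$ and $b=r-2/p$. Then $\delta^0$ can be improved post hoc over $[1,\kappa]^p$ if and only if $\kappa<K(b,c)$.*

*Remark 4.* The threshold does not depend on the exponents $m_i$. It equals one for $p=2$ and exceeds one for $p\ge3$.

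PROOF OF THEOREM 4. *Sufficiency.* Suppose that $\kappa<K(b,c)$. Apply Theorem 1 with $w_i=1/p$, $\varepsilon_i=-1$, $Y=X+c$ and $B_i=\{x\ge N\}$. With $U=(1-\theta)Y$, we have $-Y(\delta^0-\theta)=c-U$.

Under $\tilde E$ the mass at $x\ge N$ is proportional to $(x+c)^{-2/p}t(x)\theta^x$, and $(x+c)^{-2/p}t(x)\sim x^{b-1}/\Gamma(r)$. Approximation by Riemann sums shows that, for fixed $N\ge1$ and $\theta\to1$, the variable $U$ converges in law to $G_b$, with $\tilde EU^2$ and $\tilde E\log^2U$ bounded.

First take $N=1$. By (2.2) there are $a\in(0,1]$, $\theta_0<1$ and $\gamma>0$ such that

$$\tilde E\,\ell\{2(c-U)+a\}\le-\gamma\qquad(\theta_0\le\theta<1). \tag{4.1}$$

Raising $N$ makes $U$ stochastically larger, so (4.1) persists. Now fix $N$ with $(1-\theta_0)N\ge c+1$. For $\theta<\theta_0$ we then have $2(c-U)+a\le-1$ on $B_i$. Thus (i) and (ii) hold with

$$T=\max(\theta,\theta_0)^{-m}\{2(c-U)+a\}.$$

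Condition (iii) holds near $\theta=1$ by the limit above. It holds on each interval $(0,\theta_1]$ with $\theta_1<1$, because all moments of $X$ are bounded there.

*Necessity.* Suppose that $\kappa\ge K(b,c)$ and that (2.1) holds. For $n\ge4$, give each $\theta_i$ the prior

$$\theta^{m_i-1}(1-\theta)^{-1-2/p}\,d\theta,\qquad 0<\theta<1-1/n.$$

Its mass is at most $Cn^{2/p}$. The Bayes risk is finite, since $E_\theta(\delta^0-\theta)^2\le\theta$. The marginal mass function $g_{in}$ increases with $n$ to a finite limit. The joint density of $(x,\theta)$, multiplied by $W$, is $t(x)\theta^{x-1}(1-\theta)^{b-1}$. This is not integrable for $x=0$, so $\phi_i=0$ whenever $x_i=0$.

Let $x\ge1$. For the moment give $\theta$ the full beta law proportional to $\theta^{x-1}(1-\theta)^{b-1}$. Write $\theta=G_x/(G_x+G_b)$, which is independent of $G_x+G_b$. Since

$$(\delta^0-\theta)(G_x+G_b)=\frac{xG_b-cG_x}{x+c},$$

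we obtain

$$\kappa_x:=\frac{E(\delta^0-\theta)^+}{E(\theta-\delta^0)^+}=1+\frac{b-c}{E(cG_x/x-G_b)^+}.$$

As $b\ge c$, Jensen's inequality gives $1\le\kappa_x\le K(b,c)\le\kappa$. Put $D(\theta,x)=\kappa_x$ if $\theta>\delta^0(x)$, and $D=1$ otherwise. Then

$$\int_0^1D\,(\delta^0-\theta)\,\theta^{x-1}(1-\theta)^{b-1}d\theta=0. \tag{4.2}$$

Let $u_n(x)$ be $t(x)$ times the absolute value of the same integral taken over $(0,1-1/n)$, and let

$$v_n(x)=t(x)\int_0^{1-1/n}\theta^{x-1}(1-\theta)^{b-1}d\theta.$$

Integrate (2.1), using $H(\Delta)\ge\sum D(\theta_i,x_i)\Delta_i$. This gives (2.6) with

$$Q_{in}=v_n(x_i)\prod_{j\ne i}g_{jn}(x_j),\qquad P_{in}=u_n(x_i)\prod_{j\ne i}g_{jn}(x_j),$$

where for $x_i=0$ we set $Q_{in}=1$ and $P_{in}=0$. By (4.2), $P_{in}\to0$ pointwise. In view of the bound on the prior masses, Lemma 1 will finish the proof once we show that

$$\sum_{x\ge1}u_n^2(x)/v_n(x)\le Cn^{2/p-2}. \tag{4.3}$$

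Note that $t(x)$ is of exact order $x^{r-1}$, and that $|\delta^0-\theta|\le c/x+1-\theta$.

Let $x\le n$. Using (4.2) to replace the range of integration by $(1-1/n,1)$, we get $u_n(x)\le Cx^{r-2}n^{-b}$. Restricting $1-\theta$ to $[1/y,2/y]$, where $y=\max(x,4)$, gives $v_n(x)\ge C^{-1}x^{r-1-b}$. These terms contribute at most

$$Cn^{-2b}\sum_{x\le n}x^{r+b-3}\le Cn^{r-b-2}=Cn^{2/p-2}.$$

Let $x>n$. Then $|\delta^0-\theta|\le r(1-\theta)$ on $(0,1-1/n)$, and Schwarz's inequality gives

$$u_n^2(x)/v_n(x)\le Ct(x)\int_0^1\theta^{x-1}(1-\theta)^{b+1}d\theta\le Cx^{2/p-3}.$$

Summing over $x>n$ yields (4.3), and the theorem is proved. ∎
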